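\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Convergence rates of the Eberlein method]{Global convergence rates of the Eberlein method under generalized serial pivot strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove global rates of convergence for the Eberlein diagonalization method under the generalized serial pivot strategies. The error is measured by the departure from normality together with the off-norm of the Hermitian part. For every matrix it is $O(k^{-1/2})$ after $k$ steps, and this order is attained. It decays geometrically if no defective eigenvalue shares its real part with a different eigenvalue. If distinct eigenvalues have distinct real parts, the iterates approach diagonal form geometrically, with constants that depend only on the dimension, the strategy, and the largest absolute slope of a line through two eigenvalues. Spectral gaps, eigenvector conditioning and Jordan structure do not enter this last bound. The upper bounds also hold for the block Eberlein method.
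\end{abstract}

\maketitle

\section{Introduction}

On a Hermitian matrix, each cycle of the serial Jacobi method reduces the off-norm by a factor that depends only on the dimension \cite{HZ68,HB21}. This estimate is valid from the first cycle and requires no separation of the eigenvalues. We look for estimates of the same kind for non-normal matrices.

Eberlein \cite{Eber62} extended the Jacobi method to a general $A\in\C^{n\times n}$ by the iteration
\begin{equation}\label{process}
A^{(0)}=A,\qquad A^{(k+1)}=S_k^{-1}R_k^*A^{(k)}R_kS_k,\quad k\ge0.
\end{equation}
Here $R_k$ is a Jacobi rotation for the Hermitian part $B^{(k)}$ of $A^{(k)}$, and $S_k$ is a non-unitary shear that lowers the Frobenius norm.

Veseli\'c \cite{Ves76} proved convergence of a modified method under the classical pivot strategy. Serial and related strategies were treated by Hari \cite{Hari82} for real matrices and by Pupovci and Hari \cite{PH} for complex ones. Begovi\'c Kova\v c and Perkovi\'c \cite[Theorem 4.4]{BP22} covered all generalized serial strategies. Their theorem says that the commutator of $A^{(k)}$ and its adjoint tends to zero, that $B^{(k)}\to\diag(\mu_1,\dots,\mu_n)$ with $\mu_i$ the real parts of the eigenvalues, and that $a^{(k)}_{ij}\to0$ when $\mu_i\ne\mu_j$. They later introduced a block method and proved its convergence \cite{BP25}. These theorems give no rate. The rates that we know of for related non-unitary Jacobi methods are local. Examples are the quadratic convergence results in \cite{Ruhe68,VW79} and the analysis of the naive Jacobi algorithm in \cite{BMP26}.

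Here we prove global rates for the unmodified method. With $\|\cdot\|$ the Frobenius norm and $\lambda_1,\dots,\lambda_n$ the eigenvalues of $A$, put
\begin{equation}\label{eps}
\delta_k=\|A^{(k)}\|^2-\sum_{i=1}^n|\lambda_i|^2,\qquad
\eps_k=\big(\delta_k+\off^2(B^{(k)})\big)^{1/2},
\end{equation}
where $\off(X)$ is the norm of the off-diagonal part of $X$. The error $\eps_k$ controls every quantity in the theorem of \cite{BP22}. Call an eigenvalue $\lambda$ \emph{solitary} if no eigenvalue $\lambda'\neq\lambda$ has the same real part. A solitary eigenvalue may be multiple and defective. Define the \emph{slope} of the spectrum by
\begin{equation}\label{slope}
\kappa=\max_{\lambda_i\ne\lambda_j}\frac{|\im(\lambda_i-\lambda_j)|}{|\re(\lambda_i-\lambda_j)|}\in[0,\infty],
\end{equation}
with $\kappa=0$ if all eigenvalues coincide. Our main result, Theorem~\ref{main}, gives the following under every generalized serial strategy, with $K,c>0$ depending only on $n$ and the strategy.
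\begin{itemize}
\item For every matrix, $\eps_k\le K\|A\|/\sqrt{k+1}$.
\item If all defective eigenvalues are solitary, in particular if $A$ is diagonalizable, then $\eps_k$ decays geometrically, at a rate that may depend on $A$.
\item If $\kappa<\infty$, then
$$\|A^{(k)}-\Lambda_k\|\le K(1+\kappa)\,e^{-ck/(1+\kappa)^2}\off(A),\qquad k\ge0,$$
where $\Lambda_k$ is diagonal and carries the eigenvalues of $A$.
\end{itemize}
Thus a single geometric rate serves all matrices of order $n$ with real spectrum, defective or not. After multiplication by a random unimodular number, any matrix is diagonalized to relative accuracy $\tau$ in $O(\log(1/\tau))$ steps with any prescribed probability below one, and the constant does not depend on the matrix (Corollary~\ref{random}). The upper bounds also cover the block method and certain non-periodic strategies. For the element-wise method we show that the order $k^{-1/2}$ is attained and that the convergence on a defective matrix is never superlinear (Theorem~\ref{lower}). All results assume exact arithmetic.

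As in \cite{Hari82,PH,BP22}, we apply bounds for Jacobi operators both to the Hermitian part and to the commutator. Deducing rates from an error bound and a descent inequality is standard in optimization; see \cite{AB09}. The new work lies in the error bounds. We retain the local scale of Eberlein's shear, and we apply the Jacobi operators to the solution of a Sylvester equation whose shift is the current error. This avoids any splitting of the spectrum into clusters in the uniform estimate.

Sections~\ref{sec:method} and~\ref{sec:strategies} describe the method and the strategies. Section~\ref{sec:rates} proves the upper bounds, and Section~\ref{sec:lower} contains the lower bounds and two examples.

\section{The Eberlein method}\label{sec:method}

We write $\imath=\sqrt{-1}$ and $[X,Y]=XY-YX$. For a matrix $X$, let $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/(2\imath)$, so that $B^{(k)}=\re A^{(k)}$. The matrix
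$$C(X)=[X,X^*]=-2\imath[\re X,\im X]$$
is Hermitian and does not change when a multiple of $I$ is added to $X$. Vectors carry the Euclidean norm, and $e_1,\dots,e_n$ is the standard basis.

\subsection{The element-wise method}
Step $k$ uses a pivot set $J_k=\{p,q\}$, $p<q$. The rotation $R_k$ acts in the $(p,q)$ plane as
$$\begin{bmatrix}\cos\varphi&-e^{\imath\alpha}\sin\varphi\\ e^{-\imath\alpha}\sin\varphi&\cos\varphi\end{bmatrix},\qquad
\alpha=\arg b^{(k)}_{pq},\quad \tan2\varphi=\frac{2|b^{(k)}_{pq}|}{b^{(k)}_{pp}-b^{(k)}_{qq}},\quad|\varphi|\le\frac\pi4,$$
and $R_k=I$ if $b^{(k)}_{pq}=0$. It annihilates $b_{pq}^{(k)}$ and changes each diagonal entry of $B^{(k)}$ by at most $|b^{(k)}_{pq}|$.

The \emph{shear} $S$ of a matrix $Z$ at $(p,q)$ is defined as follows. Let $c_{pq}=C(Z)_{pq}$. If $c_{pq}=0$, then $S=I$. Otherwise
\begin{equation}\label{shear}
h=\frac{c_{pq}}{|c_{pq}|},\quad H=he_pe_q^*+\bar he_qe_p^*,\quad S=e^{\psi H},\quad \tanh\psi=t:=\frac{|c_{pq}|}{D},
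\end{equation}
where
\begin{align*}
D=\|[Z,H]\|^2={}&\sum_{i\ne p,q}\big(|z_{ip}|^2+|z_{pi}|^2+|z_{iq}|^2+|z_{qi}|^2\big)\\
&+2|z_{pp}-z_{qq}|^2+2|\bar hz_{pq}-hz_{qp}|^2.
\end{align*}
In \eqref{process}, $S_k$ is the shear of $R_k^*A^{(k)}R_k$ at $(p,q)$.

These are the usual parameters. In the notation of \cite[Section 2]{BP22} one has $h=-\imath e^{\imath\beta}$, the formula for $\tanh\psi$ equals $\re(\bar hc_{pq})/D$, and the rule for $\beta$ selects $h=\pm c_{pq}/|c_{pq}|$. Both signs give the same $\psi H$. If $A$ is real, then all transformations are real, and we obtain the real Eberlein method.

\subsection{The block method}
Following \cite{BP25}, partition $\{1,\dots,n\}$ into $m\ge2$ blocks. The pivot set $J_k$ is now the union of two blocks. The unitary matrix $R_k$ agrees with $I$ outside $J_k\times J_k$ and diagonalizes the submatrix of $B^{(k)}$ indexed by $J_k$. The singular values of its diagonal blocks are required to be at least a fixed $\sigma>0$. For a suitable $\sigma$ this can always be achieved by a column permutation \cite{Drmac09}. After the rotation, one shear is applied at each pair $p<q$ in $J_k$, in any order, each computed from the current matrix. Their product is $S_k$. The element-wise method has $m=n$ and $\sigma=1/\sqrt2$.

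\section{Pivot strategies}\label{sec:strategies}

A cyclic strategy repeats an ordering of the pairs $(a,b)$, $1\le a<b\le m$. The ordering is \emph{serial with permutations} if it, or its reverse, lists the pairs by nondecreasing $b$ or by nonincreasing $a$. It is \emph{generalized serial} \cite{HB17} if it arises from such an ordering by a relabeling of the indices, cyclic shifts, and exchanges of adjacent disjoint pairs.

Let $Y^\circ$ denote $Y$ with its diagonal blocks set to zero. The \emph{Jacobi annihilator} $\calR_k$ maps $Y=Y^\circ$ to the matrix obtained from $(R_k^*YR_k)^\circ$ by setting the entries in $J_k\times J_k$ to zero. It is linear and does not increase the norm.

\begin{Definition}
Let $L\ge1$ be an integer and $0\le\gamma<1$. A \emph{window} consists of the steps $k,\dots,k+L-1$, where $L$ divides $k$. A strategy is \emph{$(L,\gamma)$-contractive} if, in every window of every run of the method,
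$$\|\calR_{k+L-1}\cdots\calR_kY\|\le\gamma\|Y\|\qquad\text{for all Hermitian }Y=Y^\circ.$$
\end{Definition}

Each block must then belong to a pivot set in each window, since otherwise the annihilators would preserve the norm of a matrix supported on that block row and column.

The following result is \cite[Theorem 3.6]{HB21} in the element-wise case (see also \cite[Proposition 4.1]{BP22}) and \cite[Theorem 4.1]{BH24} in the block case.

\begin{Proposition}\label{serial}
A generalized serial strategy whose ordering is obtained with $d$ cyclic shifts is $(L,\gamma)$-contractive, with $L=(d+1)m(m-1)/2$ and with $\gamma<1$ depending only on $n$ and $\sigma$.
\end{Proposition}

We use nothing else about the strategy. In particular, periodicity is not needed. It suffices that each window contains $d+1$ consecutive cycles of an ordering as in Proposition~\ref{serial}. That ordering may change from window to window, and the other pivots are arbitrary.

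\section{Convergence rates of the Eberlein method}\label{sec:rates}

Fix an $(L,\gamma)$-contractive strategy. We write $x\lesssim y$ if $x\le Ky$ with $K$ depending only on $n,L,\gamma$. We write $x\lesssim_Ay$ if $K$ may also depend on $\|A\|$ and on the spectrum of $A$.

A Schur form of a matrix $X$ gives a splitting $X=N+U$, in which $N$ is diagonal and $U$ is strictly upper triangular with respect to an orthonormal basis. Thus $N$ is normal with the same eigenvalues as $X$, and
$$\delta(X):=\|X\|^2-\sum_i|\lambda_i(X)|^2=\|U\|^2$$
is the square of Henrici's departure from normality. In \eqref{eps}, $\delta_k=\delta(A^{(k)})$.

We need five auxiliary propositions. The first is a version of Eberlein's norm reduction inequality \cite{Eber62} that keeps the denominator $D$ instead of bounding it by a multiple of $\|Z\|^2$.

\begin{Proposition}\label{prop:shear}
In \eqref{shear} we have $D>0$ and $t\le1/2$. Let $Z'=S^{-1}ZS$ and $\Delta_S=\|Z\|^2-\|Z'\|^2$. Then $\Delta_S\ge\frac32t^2D$, and
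$$|c_{pq}|\le\sqrt{\Delta_S}\,\|[Z,H]\|,\qquad \|Z'-Z\|\le2\sqrt{\Delta_S}.$$
\end{Proposition}

\begin{proof}
The eigenvalues of $H$ lie in $\{-1,0,1\}$. In an eigenbasis of $H$ we obtain an orthogonal decomposition $Z=\sum_{l=-2}^2Z_l$ with $[Z_l,H]=lZ_l$. Put $x_l=\|Z_l\|^2$. Then
$$\sum_ll^2x_l=D,\qquad \sum_llx_l=\tr(Z^*[Z,H])=-\tr(HC(Z))=-2|c_{pq}|.$$
Hence $0<2|c_{pq}|\le D$ and $\sum_l(l+2tl^2)x_l=0$. With $s=e^{2\psi}=(1+t)/(1-t)$ we have $Z'=\sum_ls^{l/2}Z_l$. Therefore
$$\Delta_S=\sum_lw_lx_l,\qquad w_l=1-s^l+\frac{2t(l+2tl^2)}{(1-t^2)^2}.$$
Direct calculation gives
$$w_0=0,\qquad w_{\pm1}=\frac{2t^2(1\pm t+t^2)}{(1-t^2)^2},\qquad w_{\pm2}=\frac{4t^2(2\mp t)}{(1-t^2)^2}.$$
As $t\le1/2$, we get $w_l\ge\frac32t^2l^2$, and so $\Delta_S\ge\frac32t^2D$. This yields $|c_{pq}|=tD\le\sqrt{\Delta_SD}$. Finally, $|s^{l/2}-1|\le|l|(s-1)/2\le2|l|t$, so $\|Z'-Z\|\le2t\sqrt D\le2\sqrt{\Delta_S}$.
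\end{proof}

In particular, $\|A^{(k)}\|$ and $\delta_k$ are nonincreasing. The next estimate combines, up to constants, inequalities of Henrici \cite{Hen62} (the case $Y=X$) and L\'aszl\'o \cite{Las94} (the case of normal $Y$).

\begin{Proposition}\label{prop:dep}
For all $X,Y\in\C^{n\times n}$ we have $\delta(X)\lesssim\|X-Y\|^2+\|C(Y)\|$.
\end{Proposition}

\begin{proof}
After a unitary similarity, $X$ is upper triangular. For $\Gamma=\diag(1,\dots,n)$ we have $\tr(\Gamma C(Y))=\sum_{i,j}(i-j)|y_{ij}|^2$. Thus
$$\sum_{i<j}|y_{ij}|^2\le n\sum_{i>j}|y_{ij}|^2+|\tr(\Gamma C(Y))|\le n\|X-Y\|^2+n^{3/2}\|C(Y)\|.$$
Now use $\delta(X)=\sum_{i<j}|x_{ij}|^2\le2\|X-Y\|^2+2\sum_{i<j}|y_{ij}|^2$.
\end{proof}

Taking $X=A$ and letting $Y$ be its diagonal part, we obtain
\begin{equation}\label{eps0}
\eps_0\lesssim\off(A).
\end{equation}

For the next three propositions, fix a window starting at step $k$. For any matrix $Y$ let
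$$Y_j=Q_j^*YQ_j,\qquad Q_0=I,\quad Q_j=R_k\cdots R_{k+j-1},\quad 1\le j\le L.$$
So $Y_j$ undergoes the rotations of the actual run, but none of its shears. We call $J_{k+j-1}$ the $j$th pivot set and denote the corresponding principal submatrix of $Y_j$ by $\widehat Y_j$.

\begin{Proposition}\label{prop:pivot}
Every Hermitian matrix $Y$ satisfies
\begin{align}
\off(Y_L)&\le\gamma\off(Y)+2\sum_{j=1}^L\off(\widehat Y_j),\label{obs1}\\
\|Y\|&\le\frac2{1-\gamma}\sum_{j=1}^L\|\widehat Y_j\|.\label{obs2}
\end{align}
\end{Proposition}

\begin{proof}
The difference $Y_j^\circ-\calR_{k+j-1}Y_{j-1}^\circ$ consists of the two off-diagonal blocks of $\widehat Y_j$. Since the annihilators do not increase the norm, contractivity gives
$$\|Y_L^\circ\|\le\gamma\|Y^\circ\|+\sum_j\off(\widehat Y_j).$$
Each diagonal block of $Y_L$ is a diagonal block of $\widehat Y_j$, for the last $j$ at which it belongs to the pivot set. Hence $Y_L-Y_L^\circ$ has off-norm at most $\sum_j\off(\widehat Y_j)$ and norm at most $\sum_j\|\widehat Y_j\|$. The first fact gives \eqref{obs1}. The second gives \eqref{obs2}, because $\|Y_L\|=\|Y\|$.
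\end{proof}

Within the window we abbreviate
$$X=A^{(k)},\quad B=\re X,\quad C=C(X),\quad \eps=\eps_k,$$
$$\Delta=\delta_k-\delta_{k+L},\qquad\eta=\big(\off^2(B)+\Delta\big)^{1/2}.$$
Note that $\eta\le\eps\le\sqrt2\|A\|$. We also put $r_p(Y)=\|Ye_p\|+\|Y^*e_p\|$. The next proposition shows that $\eta^2$ measures the progress made in the window.

\begin{Proposition}\label{prop:window}
The following estimates hold.
\begin{itemize}
\item[(i)] For $0\le j\le L$ we have $\off(B_j)\lesssim\eta$ and $\eps_{k+j}\lesssim\eps$.
\item[(ii)] There is $K_0\ge1$, depending only on $n,L,\gamma$, such that the sequence $\Phi_i=\off^2(B^{(i)})+K_0\delta_i$ satisfies
\begin{equation}\label{descent}
\Phi_k-\Phi_{k+L}\ge(1-\gamma)\eta^2.
\end{equation}
\item[(iii)] If $p$ and $q$ belong to the $j$th pivot set, possibly with $p=q$, then for every $z\in\C$
\begin{equation}\label{local}
|(C_j)_{pq}|\lesssim\eta\,\big(\eta+r_p(X_j-zI)+r_q(X_j-zI)\big).
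\end{equation}
\item[(iv)] $\|C\|\lesssim\eta\|A\|$.
\end{itemize}
\end{Proposition}

\begin{proof}
A window contains at most $Ln^2$ shears. By Proposition~\ref{prop:shear}, each moves the current matrix by at most $2\sqrt\Delta$. Rotations preserve distances. Consequently, every matrix $Z$ that occurs in the $j$th step after the rotation, including $A^{(k+j)}$, satisfies
\begin{equation}\label{frozen}
\|Z-X_j\|\lesssim\sqrt\Delta.
\end{equation}

(i) The rotations do not increase the off-norm of the Hermitian part of the actual iterates. Hence $\off(B^{(k+j)})\lesssim\eta$. Both claims follow, by \eqref{frozen} and by $\delta_{k+j}\le\delta_k$.

(ii) Right after the $j$th rotation, the pivot submatrix of the Hermitian part is diagonal. So \eqref{frozen} gives $\off(\widehat B_j)\lesssim\sqrt\Delta$. By \eqref{obs1} and \eqref{frozen},
$$\off(B^{(k+L)})\le\gamma\off(B)+K_1\sqrt\Delta$$
with $K_1=K_1(n,L,\gamma)$. Convexity of the square yields
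$$\off^2(B^{(k+L)})\le\gamma\off^2(B)+\frac{K_1^2}{1-\gamma}\Delta.$$
Take $K_0=1+K_1^2/(1-\gamma)$.

(iii) Let $Y=X_j-zI$, so that $C(Y)=C_j$, and let $r=r_p(Y)+r_q(Y)$. Suppose $p<q$, and let $Z$ be the matrix that is sheared at $(p,q)$ in the $j$th step. By \eqref{frozen}, $Z-zI=Y+E$ with $\|E\|\lesssim\eta$. Either $C(Z)_{pq}=0$, or Proposition~\ref{prop:shear} and $\|[Y,H]\|\le r$ give
$$|C(Z)_{pq}|\le\eta\,\|[Y+E,H]\|\lesssim\eta(r+\eta).$$
The $(p,q)$ entry of
$$C(Z)-C_j=[E,Y^*]+[Y,E^*]+[E,E^*]$$
has modulus at most $2r\|E\|+2\|E\|^2$. This proves \eqref{local} for $p<q$, and by symmetry for $p>q$. For $p=q$, let $F$ be the off-diagonal part of $B_j$. Then $(C_j)_{pp}=-2\imath[F,\im Y]_{pp}$, and (i) gives $|(C_j)_{pp}|\lesssim\eta r$.

(iv) Use \eqref{local} with $z=0$ in \eqref{obs2}.
\end{proof}

We now bound the error by the progress. For an eigenvalue $\lambda$ of $A$, fix a polynomial $f_\lambda$ that is congruent to $x-\lambda$ modulo $(x-\lambda)^n$ and to $0$ modulo $(x-\lambda')^n$ for each eigenvalue $\lambda'\ne\lambda$. Then $f_\lambda(A^{(k)})$ is the nilpotent part of $A^{(k)}$ belonging to $\lambda$. It is nonzero exactly when $\lambda$ is defective. Summing over distinct eigenvalues, set
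\begin{equation}\label{nu}
\nu_k=\Big(\sum_{\lambda\text{ not solitary}}\|f_\lambda(A^{(k)})\|^2\Big)^{1/2}.
\end{equation}

\begin{Proposition}\label{prop:error}
In every window,
\begin{itemize}
\item[(i)] $\eps^2\lesssim\|A\|\eta$;
\item[(ii)] $\eps\lesssim_A\eta+\nu_k$;
\item[(iii)] $\eps\lesssim(1+\kappa)\eta$, provided that $\kappa<\infty$.
\end{itemize}
\end{Proposition}

\begin{proof}
We may assume $\eps>0$. Propositions~\ref{prop:dep} and~\ref{prop:window}(iv) give
\begin{equation}\label{deltaC}
\delta_k\lesssim\|C\|\lesssim\|A\|\eta.
\end{equation}
Since $\off^2(B)\le\eta^2\lesssim\|A\|\eta$, part (i) follows.

For the other parts, take a Schur splitting $X=N+U$ in which equal eigenvalues are adjacent. Write $N=\sum_\lambda\lambda P_\lambda$ with orthogonal projectors $P_\lambda$. When $j$ is fixed, let $b_1,\dots,b_n$ be the diagonal entries of $B_j$. For every index $p$,
\begin{equation}\label{residual}
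\|(\re N_j-b_pI)e_p\|\le\|U\|+\off(B_j)\lesssim\eps.
\end{equation}

(ii) Put $U_\lambda=P_\lambda UP_\lambda$ and $V=U-\sum_\lambda U_\lambda$. Then $\delta_k=\|V\|^2+\sum_\lambda\|U_\lambda\|^2$, and
\begin{equation}\label{Cschur}
C=[U,N^*]+[N,U^*]+[U,U^*].
\end{equation}
In the Schur basis, the second term is strictly lower triangular. The first is strictly upper triangular and is obtained by multiplying the $(\lambda,\lambda')$ block of $U$ by $\overline{\lambda'-\lambda}$. With \eqref{deltaC}, this shows that
$$\|V\|\lesssim_A\|[U,N^*]\|\le\|C\|+2\delta_k\lesssim_A\eta.$$
Since $X$ is block triangular, $U_\lambda=P_\lambda f_\lambda(X)P_\lambda$. So the eigenvalues that are not solitary contribute at most $\nu_k^2$ to $\sum_\lambda\|U_\lambda\|^2$.

Let $\lambda$ be solitary and $P=P_\lambda$. From \eqref{Cschur}, $PCP=C(U_\lambda)+P[V,V^*]P$. As $U_\lambda$ is nilpotent, Proposition~\ref{prop:dep} gives
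\begin{equation}\label{Ulambda}
\|U_\lambda\|^2=\delta(U_\lambda)\lesssim\|C(U_\lambda)\|\lesssim_A\|PCP\|+\eta^2.
\end{equation}
Choose $g>0$, depending only on the spectrum, with $|\re(\lambda'-\lambda)|\ge2g$ for all eigenvalues $\lambda'\ne\lambda$. Fix $j$. Call an index $p$ \emph{near} if $|b_p-\re\lambda|<g$ and \emph{far} otherwise. By \eqref{residual},
$$\|P_je_p\|\lesssim_A\eps\quad(p\text{ far}),\qquad\|(I-P_j)e_p\|\lesssim_A\eps\quad(p\text{ near}).$$
Both $N_j-\lambda I$ and its adjoint vanish on the range of $P_j$, and $\|U\|\le\eps$. Hence $r_p(X_j-\lambda I)\lesssim_A\eps$ for near $p$.

Let $p,q$ lie in the $j$th pivot set, and consider $(P_jC_jP_j)_{pq}=(P_je_p)^*C_j(P_je_q)$. If one of the indices is far, its modulus is $\lesssim_A\eps\|C\|\lesssim_A\eps\eta$. If both are near, then \eqref{local} with $z=\lambda$ gives
$$|(P_jC_jP_j)_{pq}|\lesssim_A|(C_j)_{pq}|+\eps\|C\|\lesssim_A\eps\eta.$$
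Applying \eqref{obs2} to $PCP$, we get $\|PCP\|\lesssim_A\eps\eta$. Together with \eqref{Ulambda}, the estimates add up to $\eps^2\lesssim_A\eta^2+\eps\eta+\nu_k^2$, which implies (ii).

(iii) Let $p,q$ lie in the $j$th pivot set, and let $z$ be an eigenvalue whose real part is nearest to $b_p$. By \eqref{residual}, $|\re z-b_p|\lesssim\eps$. Every eigenvalue $\lambda$ satisfies $|\lambda-z|\le(1+\kappa)|\re(\lambda-z)|$. Since $N_j$ is normal, we obtain for $i\in\{p,q\}$
\begin{align*}
\|(N_j-zI)^*e_i\|=\|(N_j-zI)e_i\|&\le(1+\kappa)\|(\re N_j-(\re z)I)e_i\|\\
&\lesssim(1+\kappa)(\eps+|b_p-b_q|).
\end{align*}
As $\|U\|\le\eps$, the same bound holds for $r_i(X_j-zI)$. So \eqref{local} yields
\begin{equation}\label{weighted}
|(C_j)_{pq}|\lesssim(1+\kappa)\,\eta\,(\eps+|b_p-b_q|).
\end{equation}

To divide out the last factor, define a Hermitian matrix $W$ by
\begin{equation}\label{sylvester}
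\eps W+\imath[B,W]=-\tfrac12C.
\end{equation}
It exists because $W\mapsto\imath[B,W]$ is skew-adjoint on the real space of Hermitian matrices. Conjugate \eqref{sylvester} by $Q_j$, and let $F$ be the off-diagonal part of $B_j$. Then
$$\big(\eps+\imath(b_p-b_q)\big)(W_j)_{pq}=-\tfrac12(C_j)_{pq}-\imath[F,W_j]_{pq}.$$
By \eqref{weighted} and $\|F\|\lesssim\eta$, every entry of $\widehat W_j$ has modulus $\lesssim(1+\kappa)\eta+\eta\|W\|/\eps$. Now \eqref{obs2} gives
$$\|W\|\le K_2(1+\kappa)\eta+K_2\frac\eta\eps\|W\|,\qquad K_2=K_2(n,L,\gamma).$$
If $\eps\le2K_2\eta$, then (iii) holds. Otherwise $\|W\|\le2K_2(1+\kappa)\eta$. The matrix $X-\imath W$ has Hermitian part $B$, so by \eqref{sylvester}
$$C(X-\imath W)=C+2\imath[B,W]=-2\eps W.$$
Proposition~\ref{prop:dep} with $Y=X-\imath W$ gives $\delta_k\lesssim\|W\|^2+\eps\|W\|$. Therefore $\eps^2\lesssim(1+\kappa)^2\eta^2+(1+\kappa)\eta\eps$, and (iii) follows.
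\end{proof}

We can now state and prove the main result. Recall $\eps_k$ and $\kappa$ from \eqref{eps} and \eqref{slope}.

\begin{Theorem}\label{main}
Let $A\in\C^{n\times n}$, and let $A^{(k)}$ be generated by the element-wise or block Eberlein method under an $(L,\gamma)$-contractive strategy, for instance a generalized serial one. There are constants $K,c>0$ depending only on $n,L,\gamma$, and diagonal matrices $\Lambda_k$ listing the eigenvalues of $A$ with multiplicities, such that the following hold for all $k\ge0$.
\begin{itemize}
\item[(i)] $\eps_k\le K\|A\|/\sqrt{k+1}$.
\item[(ii)] If every defective eigenvalue of $A$ is solitary, then
$$\eps_k\le K\rho^k\off(A),$$
where $\rho<1$ depends only on $n,L,\gamma,\|A\|$ and the spectrum of $A$.
\item[(iii)] If $\kappa<\infty$, then \textup{(ii)} holds with $\rho=\exp(-c/(1+\kappa)^2)$, and
$$\|A^{(k)}-\Lambda_k\|\le K(1+\kappa)\rho^k\off(A).$$
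\item[(iv)] With $\re\Lambda_k=\diag(\mu_1^{(k)},\dots,\mu_n^{(k)})$, we have
$$\|B^{(k)}-\re\Lambda_k\|\le3\eps_k,\qquad\|C(A^{(k)})\|\le4\|A\|\eps_k,$$
$$|\mu_i^{(k)}-\mu_j^{(k)}|\,|a_{ij}^{(k)}|\le8\|A\|\eps_k,\qquad1\le i,j\le n.$$
\end{itemize}
For the element-wise method, $\re\Lambda_k$ is eventually constant, and so is $\Lambda_k$ if $\kappa<\infty$.
\end{Theorem}

\begin{proof}
We have $\eps_k^2\le\Phi_k\le K_0\eps_k^2$. By Proposition~\ref{prop:window}(i),
\begin{equation}\label{between}
\eps_k^2\lesssim\Phi_{lL},\qquad l=\lfloor k/L\rfloor.
\end{equation}

(i) Assume $A\ne0$. If $L$ divides $k$, Proposition~\ref{prop:error}(i) and \eqref{descent} give $\Phi_k-\Phi_{k+L}\ge c_1\Phi_k^2/\|A\|^2$ with $c_1=c_1(n,L,\gamma)>0$. As long as $\Phi_{k+L}>0$, it follows that
$$\frac1{\Phi_{k+L}}-\frac1{\Phi_k}\ge\frac{\Phi_k-\Phi_{k+L}}{\Phi_k^2}\ge\frac{c_1}{\|A\|^2}.$$
Since $\Phi_0\lesssim\|A\|^2$, we get $\Phi_{lL}\lesssim\|A\|^2/(l+1)$. Now apply \eqref{between}.

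(ii) Here $\nu_k=0$. Proposition~\ref{prop:error}(ii) and \eqref{descent} give $\Phi_{(l+1)L}\le(1-\theta)\Phi_{lL}$ for all $l$, where $0<\theta<1$ and $1/\theta\lesssim_A1$. By \eqref{between} and \eqref{eps0},
\begin{equation}\label{geometric}
\eps_k^2\lesssim e^{-\theta\lfloor k/L\rfloor}\Phi_0\lesssim e^{-\theta k/L}\off^2(A).
\end{equation}

We prove (iv) before (iii). Let $A^{(k)}=N+U$ be a Schur splitting, and let $G$ be the diagonal part of $B^{(k)}$. Then $\|G-\re N\|\le2\eps_k$. The Hoffman--Wielandt theorem \cite{HW53} says that the eigenvalues of two normal matrices can be matched within Euclidean distance at most the norm of their difference. So we can choose $\Lambda_k$ with $\|G-\re\Lambda_k\|\le2\eps_k$. Then
\begin{equation}\label{match}
\|B^{(k)}-\re\Lambda_k\|\le3\eps_k,\qquad\|\re N-\re\Lambda_k\|\le4\eps_k.
\end{equation}
The other two bounds in (iv) follow from the identities
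\begin{align*}
C(A^{(k)})&=[U,(A^{(k)})^*]+[N,U^*],\\
[\re\Lambda_k,A^{(k)}]&=[\re\Lambda_k-B^{(k)},A^{(k)}]-\tfrac12C(A^{(k)}).
\end{align*}

(iii) By Proposition~\ref{prop:error}(iii), estimate \eqref{geometric} holds with $1/\theta\lesssim(1+\kappa)^2$. This gives the stated $\rho$. Write $N=\sum_\lambda\lambda P_\lambda$ and $\Lambda_k=\diag(z_1,\dots,z_n)$. Each $z_i$ is an eigenvalue, so
\begin{align*}
\|N-\Lambda_k\|^2&=\sum_{i,\lambda}|\lambda-z_i|^2\|P_\lambda e_i\|^2\\
&\le(1+\kappa^2)\sum_{i,\lambda}|\re(\lambda-z_i)|^2\|P_\lambda e_i\|^2=(1+\kappa^2)\|\re N-\re\Lambda_k\|^2.
\end{align*}
With \eqref{match} and $\|U\|\le\eps_k$, we get $\|A^{(k)}-\Lambda_k\|\le5(1+\kappa)\eps_k$.

Finally, in the element-wise method the rotation changes each diagonal entry of $B^{(k)}$ by at most $\eps_k$, and the shear changes it by at most $2\eps_k$. By (i) and \eqref{match}, $\re\Lambda_{k+1}-\re\Lambda_k\to0$. These matrices lie in a finite set, so $\re\Lambda_k$ is eventually constant. If $\kappa<\infty$, an eigenvalue is determined by its real part.
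\end{proof}

Parts (i) and (iv), with the last assertion, contain all four conclusions of \cite[Theorem 4.4]{BP22}. In the block method, $R_k$ may permute the indices inside a block, so we do not claim that the order of the eigenvalues settles.

Multiplying by a complex scalar is a known way to separate real parts; compare \cite{BP25} and, for normal matrices, \cite{HK24}. Because $\kappa$ depends only on directions, it now yields a step count that is uniform over all matrices.

\begin{Corollary}\label{random}
Let $A\in\C^{n\times n}$ and $0<\omega,\tau\le1/2$. Draw $\vartheta$ uniformly from $[0,\pi)$, and run the method of Theorem~\ref{main} from $A^{(0)}=e^{\imath\vartheta}A$. There is $K'=K'(n,L,\gamma)$ such that, with probability at least $1-\omega$, for every
$$k\ge K'\omega^{-2}\log\frac1{\omega\tau}$$
the matrix $e^{-\imath\vartheta}A^{(k)}$ is within $\tau\off(A)$ of a diagonal matrix listing the eigenvalues of $A$.
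\end{Corollary}

\begin{proof}
For $\lambda\ne\lambda'$, the argument of $e^{\imath\vartheta}(\lambda-\lambda')$ is uniform modulo $\pi$. The corresponding quotient in \eqref{slope} exceeds $x$ with probability $\frac2\pi\arctan\frac1x\le\frac1x$. Hence the spectrum of $e^{\imath\vartheta}A$ has slope at most $n^2/\omega$ with probability at least $1-\omega$. Apply Theorem~\ref{main}(iii).
\end{proof}

The known values of $\gamma$ approach one at least exponentially fast as $n$ grows, so our constants are not practical step counts. We do not know whether the power $(1+\kappa)^2$ is optimal. When $\kappa=\infty$, we make no assertion that the sequence $A^{(k)}$ itself has a limit.

\section{Lower bounds and examples}\label{sec:lower}

The next theorem shows that neither the order in Theorem~\ref{main}(i) nor the geometric decay in (ii) and (iii) can be improved in general. It also shows that (ii) fails without its hypothesis.

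\begin{Theorem}\label{lower}
Consider the element-wise method under an $(L,\gamma)$-contractive strategy.
\begin{itemize}
\item[(i)] If $A$ is defective, there is $a>0$ such that $\eps_k\ge a3^{-k}$ for all $k$.
\item[(ii)] Let $A$ be real with a defective non-real eigenvalue, and let its defective real eigenvalues, if any, be solitary. Then there are $a,a'>0$ such that
$$\frac ak\le\delta_k\le\eps_k^2\le\frac{a'}k,\qquad k\ge1.$$
\end{itemize}
\end{Theorem}

\begin{proof}
In this proof the constants in $\lesssim_A$ may depend on $A$ in any way, but not on $k$.

(i) For a Schur splitting $A^{(k)}=N+U$ we have $f_\lambda(N)=0$. Polynomials are Lipschitz on bounded sets of matrices, so
\begin{equation}\label{nilp}
\|f_\lambda(A^{(k)})\|\lesssim_A\|U\|=\sqrt{\delta_k}.
\end{equation}
The matrices $f_\lambda(A^{(k)})$ undergo the same similarities as $A^{(k)}$. A shear has spectral condition number $(1+t)/(1-t)\le3$. Hence
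\begin{equation}\label{third}
\|f_\lambda(A^{(k+1)})\|\ge\tfrac13\|f_\lambda(A^{(k)})\|.
\end{equation}
For a defective $\lambda$, these two estimates prove (i).

(ii) The upper bound is Theorem~\ref{main}(i). Non-real eigenvalues of a real matrix are never solitary. So $\nu_k>0$, and by hypothesis only non-real eigenvalues contribute to \eqref{nu}. We first show that
\begin{equation}\label{slow}
|\nu_{k+1}-\nu_k|\lesssim_A\nu_k\sqrt{\delta_k-\delta_{k+1}}.
\end{equation}
We may assume $S=S_k\ne I$. Let $Z=R_k^*A^{(k)}R_k$, and let $M=f_\lambda(Z)$ for a non-real $\lambda$. The matrices $Z$ and $H$ are real. Let $u$ be a real unit eigenvector of $H$ for the eigenvalue $\pm1$, and put $x=u^*Zu$, a real number. We have $[Z,H]u=(\pm I-H)Zu$. The matrix $\pm I-H$ annihilates $u$ and has singular values at least one on $u^\perp$. Hence $\|(Z-xI)u\|\le\sqrt D$, and likewise $\|(Z-xI)^*u\|\le\sqrt D$. Moreover,
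$$M(Z-xI)=(Z-xI)M=TM=MT,\qquad T=(\lambda-x)I+M.$$
Since $M$ is nilpotent, $\|M\|\lesssim_A1$ and $|\lambda-x|\ge|\im\lambda|$, we have $\|T^{-1}\|\lesssim_A1$. Therefore
$$\|Mu\|+\|M^*u\|\lesssim_A\|M\|\sqrt D.$$
Both $S-I$ and $S^{-1}-I$ are combinations of the two projectors $uu^*$, with coefficients of modulus at most $2t$. By Proposition~\ref{prop:shear},
\begin{align*}
\|S^{-1}MS-M\|&=\|S^{-1}M(S-I)+(S^{-1}-I)M\|\\
&\lesssim_At\sqrt D\,\|M\|\le\sqrt{\delta_k-\delta_{k+1}}\,\|M\|.
\end{align*}
Squaring and summing over $\lambda$ proves \eqref{slow}. In particular, $\nu_{k+1}/\nu_k\to1$.

Next, Proposition~\ref{prop:error}(ii) and \eqref{descent} give $\Phi_k\lesssim_A\Phi_k-\Phi_{k+L}+\nu_k^2$ when $L$ divides $k$. So $\Phi_{k+L}\le(1-\theta)\Phi_k+\nu_k^2$ for some $\theta\in(0,1)$. The ratios $y_l=\Phi_{lL}/\nu_{lL}^2$ thus satisfy
$$y_{l+1}\le(1+o(1))\big((1-\theta)y_l+1\big),$$
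and are bounded. Using the monotonicity of $\delta_k$ together with \eqref{nilp} and \eqref{third}, we obtain
\begin{equation}\label{compare}
\delta_k\lesssim_A\nu_k^2\lesssim_A\delta_k,\qquad\delta_k\lesssim_A\delta_{k+1},\qquad k\ge0.
\end{equation}
By \eqref{slow}, \eqref{compare} and the Cauchy--Schwarz inequality,
$$\nu_k-\nu_{k+j}\lesssim_A\nu_k\sum_{i=k}^{k+j-1}\sqrt{\delta_i-\delta_{i+1}}\le\nu_k\sqrt{j\delta_k}.$$
Hence there is $b>0$ such that $j\delta_k\le b$ implies $\nu_{k+j}\ge\nu_k/2$, and then $\delta_k\lesssim_A\delta_{k+j}$.

Now fix $l\ge1$. If $\delta_l>b/l$, we are done. Otherwise let $k\le l$ be the first index with $\delta_k\le b/l$. Then $(l-k)\delta_k\le b$, so $\delta_k\lesssim_A\delta_l$. If $k=0$, this bounds $\delta_l$ from below by a positive constant. If $k\ge1$, then $b/l<\delta_{k-1}\lesssim_A\delta_k\lesssim_A\delta_l$.
\end{proof}

For a first example, let $A$ be the nilpotent Jordan block of order two. After each rotation, $C(Z)$ has zero diagonal, so $H=C(Z)/\|Z\|^2$ and $[Z,H]=-2Z$. Thus $t=1/4$, and the shear multiplies $Z$ by $3/5$. Hence $\|A^{(k)}\|=(3/5)^k$ exactly.

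For a second example, let
$$A=\begin{bmatrix}0&1&1&0\\-1&0&0&1\\0&0&0&1\\0&0&-1&0\end{bmatrix}.$$
Its eigenvalues $\pm\imath$ are defective, since $A^2+I\ne0$. Their real parts vanish, so $\|B^{(k)}\|^2=\delta_k/2$. By Theorem~\ref{lower}(ii), under every generalized serial strategy $\|B^{(k)}\|$ has exact order $k^{-1/2}$. The matrix $\imath A$, in contrast, has real spectrum. By Theorem~\ref{main}(iii), its iterates converge geometrically to a diagonal matrix.

\end{document}
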